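# Lower Bounds on Pure Dynamic Programming for Budgeting with Bounded Multiple-choice Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the budgeting problem with bounded multiple-choice constraints, exactly $a_i$ of the $n_i$ items in each of $k$ classes are chosen, so as to maximize profit within a capacity $c$. Pisinger transforms the problem to a Multiple-choice Knapsack Problem in $O(c\sum n_ia_i)$ operations. We study how far this bound can be improved by pure dynamic programming, that is, by any scheme of additions and maxima whose structure may depend on the weights but not on the profits.

Assume that $2a_i\le n_i$ and $n_ia_i\le c\le 2^{\varepsilon a_i}$ in every class, where $\varepsilon>0$ is an absolute constant. For all such parameters we show that there are weights for which every exact scheme needs $\Omega(c\sum n_ia_i)$ additions. In this range and model, Pisinger's bound is therefore optimal up to a constant factor.

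For randomized schemes with one-sided error, the same instances need $\Omega(c\sum n_i\sqrt{a_i})$ additions. This is attained up to a factor $O(\sqrt{\log 2k})$, so for a fixed number of classes randomization saves exactly the square root of the cardinalities. No complexity hypothesis is used.

**Subject Classification:**
Dynamic programming: lower bounds, tropical circuits;
Programming, integer: knapsack problems with cardinality constraints.

## 1 Introduction

Let $N_1,\ldots,N_k$ be disjoint classes of *items*, with $|N_i|=n_i$ and union $N$. Item $j$ has a positive integer *profit* $p_j$ and a nonnegative integer *weight* $w_j$. For any vector $x$ we write $x(S)=\sum_{j\in S}x_j$. Given cardinalities $a_i\ge1$ and a capacity $c$, the *Budgeting Problem with Bounded Multiple-choice Constraints* (BBMC) asks for

$$z(p)=\max\{\,p(S):\ S\subseteq N,\ \ w(S)\le c,\ \ |S\cap N_i|=a_i \text{ for } i=1,\ldots,k\,\}. \tag{1}$$

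This is the standard form of Pisinger [16]. We assume that a feasible solution exists, and call a feasible solution *tight* if $w(S)=c$. The case $k=1$ is the knapsack problem with an exact cardinality constraint [4]. The case $a_1=\cdots=a_k=1$ is the Multiple-choice Knapsack Problem (MCKP).

Pisinger solves (1) by tabulating, for each class and each total weight, the best set of $a_i$ items. The tables form an MCKP, and the total time is $O(c\sum n_ia_i+kc^2)$. The second term is easily avoided, as Section 2 shows. The first term exceeds the usual bound $O(c\sum n_i)$ for MCKP by the factors $a_i$, because each state records a count as well as a weight. We ask whether some other recursion could avoid these factors.

**Definition 1** Fix the classes, cardinalities, weights and capacity. A *recursion* is an acyclic directed graph with a designated output node. Each source holds a profit variable or a real constant. Every other node is an *operation*, which computes the sum or the maximum of two earlier values.

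The recursion is *sound* if its output is at most $z(p)$ for all $p$, and *exact* if its output equals $z(p)$ for all $p$. A *randomized recursion* is a probability distribution on finitely many sound recursions which, for each $p$, returns $z(p)$ with probability at least $1/2$.

These are the $(\max,+)$ or tropical circuits, the standard model of pure dynamic programming [12, 13]. A recursion may be tailored to the weights at no cost. It need not treat the items in one order, or one class at a time, and it may combine arbitrary partial tables. It may not branch on the profits, so dominance tests, bounding rules and core algorithms lie outside the model.

**Theorem 1** There is an absolute constant $\varepsilon>0$ with the following property. Let $k\ge 1$ be arbitrary, and assume that

$$2a_i\le n_i,\qquad n_ia_i\le c\le 2^{\varepsilon a_i},\qquad i=1,\ldots,k. \tag{2}$$

Then there are weights in $\{0,\ldots,c\}$ such that

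(a) every exact recursion has $\Omega(c\sum_i n_ia_i)$ additions;

(b) every randomized recursion has $\Omega(c\sum_i n_i\sqrt{a_i})$ additions in expectation.

The implied constants are absolute.

Part (a) is tight for every $k$, and part (b) is tight up to a factor $O(\sqrt{\log 2k})$. Some upper limit on $c$ is necessary in (2), since enumeration is cheaper for very large capacities.

We know of no earlier lower bound of order above $c\sum n_i$ for BBMC, even with $k=1$. For the 0-1 Knapsack Problem with $n$ items, Cygan et al. [5] and Künnemann et al. [14] derived a bound $(n+c)^{2-o(1)}$ from the $(\min,+)$-convolution hypothesis, which Alman and Vassilevska Williams [1] have since refuted. Lower bounds on extension complexity carry over to recursions (see [9]). For knapsack polytopes they give $2^{\Omega(\sqrt n)}$ [17], and recently $2^{\Omega(n)}$ [6], but they use exponentially large weights and do not measure the cost of a cardinality constraint.

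Our treatment of derivations follows Jerrum and Snir [11], Jukna [12], and Jukna and Seiwert [13]. The usual next step is to bound the fraction of solutions that one operation can serve. Such an argument also applies to randomized recursions, so it cannot give part (a). We combine it with an algebraic bound on hyperplane covers, in the line of Alon et al. [2] and Linial and Radhakrishnan [15]. Related balancing problems were used for multilinear arithmetic circuits in [3, 19].

Section 2 gives the upper bounds and shows that each addition carries a fixed count and weight. Section 3 proves the covering bound. Section 4 constructs the weights and a random family of tight solutions, and Section 5 counts the additions needed for this family.

## 2 Recursions for BBMC

The first bound below comes from running Pisinger's recursion through the classes consecutively. The second applies the random ordering technique, which He and Xu [8] used for the weight index, to the count index.

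**Proposition 1** For any weights there is an exact recursion with $O(c\sum n_ia_i)$ operations, and a randomized recursion with $O(c\sqrt{\log 2k}\,\sum n_i\sqrt{a_i})$ operations.

**Proof** Consider the sets of weight $\tilde c\le c$ that consist of the required number of items from each of $N_1,\ldots,N_{i-1}$, and of $\alpha$ among the first $h$ items of $N_i$. Let $f_{i,h,\alpha}(\tilde c)$ be their largest profit. We have $f_{1,0,0}(0)=0$ and $f_{i,0,0}=f_{i-1,n_{i-1},a_{i-1}}$. If $j$ is item number $h$ of $N_i$, then

$$f_{i,h,\alpha}(\tilde c)=\max\{f_{i,h-1,\alpha}(\tilde c),\ f_{i,h-1,\alpha-1}(\tilde c-w_j)+p_j\}. \tag{3}$$

Unreachable states depend only on the weights and are omitted. The output is $\max_{\tilde c}f_{k,n_k,a_k}(\tilde c)$. This gives the first bound.

For the second, order each class at random and keep only the states with $|\alpha-ha_i/n_i|\le\Delta_i=\sqrt{2a_i\ln 8k}$. Output $0$ if no final state is reachable. This recursion is sound and has the stated size.

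Fix an optimal solution and a class, and drop the index $i$. Let $C_h$ be the number of chosen items among the first $h$. Then $M_h=(C_h-ha/n)/(1-h/n)$ is a martingale for $h<n$. At $h=\lfloor n/2\rfloor$, Hoeffding's bound for $a$ draws without replacement [10] gives $E e^{\lambda M_h}\le e^{\lambda^2a/2}$ for all real $\lambda$. By Doob's inequality, the solution leaves the kept states at some $h\le n/2$ with probability at most $2e^{-\Delta^2/(2a)}=1/(4k)$. Reversing the order gives the same bound for $h\ge n/2$. A union bound over the classes completes the proof. □

### 2.1 Properties of sound recursions

A *derivation* is a tree obtained by unfolding the recursion from its output, keeping both arguments at each addition and one argument at each maximum. It has value $x\cdot p+d$, where $x_j$ counts the leaves labelled $p_j$ and $d$ is a constant. The output is the largest value of a derivation. If $x$ is the incidence vector $\mathbf 1_S$, we say that $S$ is *derived*.

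**Proposition 2** In a sound recursion, every derivation derives a subset of a feasible solution. Moreover, for all sufficiently large $M$ the following holds: if $S$ is feasible and the output is correct at $p=\mathbf 1+M\mathbf 1_S$, then $S$ is derived.

**Proof** Take $p=\mathbf 1+M\mathbf 1_A$ and let $M\to\infty$. Soundness gives $x(A)\le\max|S\cap A|$, where the maximum is over feasible $S$. Taking $A$ to be a single item shows that $x$ is binary. Taking $A$ to be the support of $x$ then proves the first claim.

All feasible solutions have the same size, so a derived set other than $S$ misses an item of $S$. At $p=\mathbf 1+M\mathbf 1_S$ its value is at most $M(|S|-1)+|S|+d$. This is less than $p(S)$ once $M>d$, and there are only finitely many derivations. □

Thus an exact recursion derives every feasible solution, and a randomized recursion derives each one with probability at least $1/2$.

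An *ordered addition* is an addition together with one of the two orders of its arguments. We consider only those which occur in a derivation of some tight solution.

**Proposition 3** For each ordered addition $g$ of a sound recursion there is a partition $N=X\cup Y\cup Z$, together with numbers $\kappa_i(A)$ and $\omega(A)$ for $A\in\{X,Y,Z\}$, such that the following holds. Whenever $g$ occurs in a derivation of a tight solution $S$, its two arguments contribute $S\cap X$ and $S\cap Y$, and

$$|S\cap A\cap N_i|=\kappa_i(A),\qquad w(S\cap A)=\omega(A) \tag{4}$$

for all $i$ and all three parts $A$.

**Proof** An occurrence of $g$ splits $S$ into the items $S_1$ below the first argument, the items $S_2$ below the second, and the remaining items $S_3$. Let $S'_1,S'_2,S'_3$ come from any other occurrence of $g$ in a derivation of a tight solution.

Replacing the subtree of $S_1$ by that of $S'_1$ gives a derivation. By Proposition 2, $S_1'$ is disjoint from $S_2\cup S_3$, and $S'_1\cup S_2\cup S_3$ is contained in a feasible solution. Since $S$ is tight, this gives $w(S'_1)\le w(S_1)$ and $|S'_1\cap N_i|\le|S_1\cap N_i|$. By symmetry these are equalities. The same reasoning applies to the second argument.

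Let $X$ be the union of all the sets $S_1$, let $Y$ be the union of all the sets $S_2$, and let $Z$ consist of the other items. The disjointness just proved shows that this is a partition, and that it meets $S$ in $S_1,S_2,S_3$. Equation (4) for $Z$ follows by subtraction. □

## 3 Covering by cardinality equations

The hard instances contain a group $D$ of items of equal weight. When a solution varies only within $D$, condition (4) reduces to cardinality equations. We show that it takes many more such equations to cover all choices within $D$ than to cover half of them.

Part (a) below is a weighted version, for sets of fixed size, of a known bound on covering the cube by hyperplanes of large support [15, 20]. We prove it using the commutator identity for raising and lowering operators, as in Proctor [18].

**Proposition 4** Let $|D|=4b$ and $b\le r\le3b$. Consider equations $|B\cap A_l|=\alpha_l$ for $l=1,\ldots,t$, where $A_l\subseteq D$ has size $s_l\le2b$. Put $\Phi=\sum_l1/(s_l+1)$.

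(a) If every $r$-subset $B$ of $D$ satisfies one of the equations, then $\Phi\ge1/256$.

(b) If a fraction $\varphi$ of the $r$-subsets satisfy one of them, then $\Phi=\Omega(\varphi/\sqrt b)$.

**Proof** (a) Suppose $\Phi<1/256$. Then all $s_l$ are positive and $\sum1/s_l<1/128$. If the $s_l$ are sorted increasingly, it follows that $s_l>128l$.

Take a uniformly random perfect matching of $D$, and keep each pair independently with probability $1/4$. By Markov's inequality, more than $b$ pairs are kept with probability at most $1/2$.

Say that $A_l$ *splits* a pair if it contains exactly one of its elements. Expose the partners of $\lceil s_l/2\rceil$ elements of $A_l$ one at a time, always choosing an element that is still unmatched. At every step there are at least as many unmatched elements outside $A_l$ as inside. The number of kept pairs split by $A_l$ therefore dominates a binomial variable with parameters $\lceil s_l/2\rceil$ and $1/8$. By Chebyshev's inequality it is below $s_l/32$ with probability at most $64/s_l$.

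These probabilities sum to less than $1/2$. Hence there are $h\le b$ disjoint pairs such that each $A_l$ splits more than $4l$ of them.

Fix $r-h$ elements outside these pairs, which is possible since $h\le r\le4b-h$. For $y\in\{-1,1\}^h$, let $B(y)$ consist of the fixed elements and one element from each pair, selected by $y$. Then

$$2\big(|B(y)\cap A_l|-\alpha_l\big)=L_l(y)+\beta_l,$$

where $\beta_l$ is a constant and $L_l$ is a signed sum of more than $4l$ distinct variables. The product $\prod_l(L_l+\beta_l)$ vanishes on $\{-1,1\}^h$, so it reduces to zero modulo the relations $y_j^2=1$. Its part of degree $t$ shows that

$$L_1L_2\cdots L_t=0\quad\text{in } \mathbb R[y_1,\ldots,y_h]/(y_1^2,\ldots,y_h^2). \tag{5}$$

Give this algebra the inner product in which the square-free monomials are orthonormal. Let $U_j$ be multiplication by $y_j$. For $j\ne j'$ the operators $U_j^*$ and $U_{j'}$ commute. The operator $U_j^*U_j-U_jU_j^*$ acts as $+1$ on monomials without $y_j$, and as $-1$ on monomials with $y_j$. So if $U$ is multiplication by a signed sum of $\sigma$ variables and $f$ is homogeneous of degree $d$, then

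$$\|Uf\|^2\ge\|Uf\|^2-\|U^*f\|^2\ge(\sigma-2d)\|f\|^2.$$

With $d=l-1$ and $\sigma>4l$, induction gives $L_1\cdots L_l\ne0$ for every $l$. This contradicts (5).

(b) Let $\mathrm{Bin}(s)$ be binomial with $s$ trials and success probability $r/(4b)\in[1/4,3/4]$. The fraction of sets satisfying equation $l$ is

$$\frac{\Pr[\mathrm{Bin}(s_l)=\alpha_l]\,\Pr[\mathrm{Bin}(4b-s_l)=r-\alpha_l]}{\Pr[\mathrm{Bin}(4b)=r]}=O\Big(\frac1{\sqrt{s_l+1}}\Big)=O\Big(\frac{\sqrt b}{s_l+1}\Big),$$

by Stirling's formula. Summing over $l$ gives $\varphi=O(\sqrt b\,\Phi)$. □

## 4 Construction of the hard instances

The weights are defined separately in each class. Fix a class, write $n=n_i$ and $a=a_i$, and put

$$b=\lfloor a/100\rfloor,\qquad m=2\lfloor n/16\rfloor,\qquad W=\lfloor c/(10b)\rfloor. \tag{6}$$

All implied constants below are independent of $\varepsilon$, which is chosen last. Condition (2) gives $a\ge1/\varepsilon$, so $b$ and $m$ may be assumed large. It also gives $W\ge10n$, and it makes each term $e^{-\Omega(b)}$ below smaller than $c^{-3}$.

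Set $\gamma=1/4000$, $d_0=300/\gamma$ and $\delta=d_0^{-2}$. Choose a prime $Q$ with $c<Q\le2c$, and let $\Gamma=\{0,1/Q,\ldots,(Q-1)/Q\}$, taken modulo 1. From now on $\|x\|$ denotes the distance from $x$ to the nearest integer. Define

$$\mu(\xi)=\min_{1\le d\le d_0}\|d\xi\|,\qquad \tau(\xi)=\delta\min\{1,W\mu(\xi)\},\qquad J=\{u\in\mathbb Z: W<|u|\le2W\}.$$

We first choose $m$ *offsets* in $J$ such that no large subset of them has much arithmetic structure.

**Proposition 5** There is a set of $m$ distinct offsets in $J$, closed under negation, such that each of the following sets contains at most $\gamma m$ offsets:

(i) $\{u\in J:\|\eta+\xi u\|<\tau(\xi)\}$, for $\eta,\xi\in\Gamma$;

(ii) $\{u\in J:|u-x|<\delta W\}$, for $x\in J$.

**Proof** We claim that each listed set has at most $24W/d_0$ elements. This is clear for (ii). For (i), write $\mu=\mu(\xi)$ and $\tau=\tau(\xi)$, and consider one of the two intervals of $W$ integers that form $J$. If $\mu=0$, the set is empty. If $\mu\ge2\tau$, two distinct members differ by more than $d_0$, so the interval contains at most $W/d_0+1$ members.

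Otherwise $0<\mu<2\tau$. Choose $d\le d_0$ with $\|d\xi\|=\mu$. Within one residue class modulo $d$, the values $\eta+\xi u$ agree modulo 1 with a real progression of at most $W$ terms and step $\pm\mu$. This progression comes within $\tau$ of at most $W\mu+2$ integers. Each such integer accounts for at most $2\tau/\mu+1\le4\tau/\mu$ terms. The residue class therefore contains at most $4\tau W+8\tau/\mu\le12\delta W$ members, and the interval contains at most $12W/d_0$. This proves the claim.

Now draw $m/2$ numbers from $\{W+1,\ldots,2W\}$ without replacement, and take them together with their negatives. Given the earlier draws, a draw or its negative lies in a given listed set with probability at most $48/d_0$. With $h=\lceil\gamma m/2\rceil$, the set receives more than $\gamma m$ offsets with probability at most

$$\binom{m/2}{h}\Big(\frac{48}{d_0}\Big)^h\le\Big(\frac{48e}{\gamma d_0}\Big)^h\le2^{-\gamma m/2}.$$

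There are at most $Q^2+2W\le5c^2$ listed sets. For small $\varepsilon$ this is less than $2^{\gamma m/2}$, so a suitable choice exists. □

Let $V$ be a set of $m$ items of the class, and assign the offsets to them as $u_j$, $j\in V$. Then $u(V)=0$, and each residue modulo $W$ occurs at most twice among the $u_j$.

Define a random set $T\subseteq V$ as follows. Choose $\theta=(\theta_1,\theta_2)$ uniformly from $[-1,1]^2$. Then include the items of $V$ independently, item $j$ with probability

$$q_j=\frac bm\Big(1+\frac{\theta_1+\theta_2u_j/W}{30}\Big). \tag{7}$$

We have $0.9b/m\le q_j\le1.1b/m\le1/2$. Probabilities and expectations conditional on $\theta$ are written $\Pr_\theta$ and $E_\theta$.

By Chebyshev's inequality, $0.8b\le|T|\le1.2b$ with probability at least $1/2$. Hence there is a residue $\rho\in\{0,\ldots,W-1\}$ such that

$$0.8b\le|T|\le1.2b,\qquad u(T)\equiv\rho\pmod W \tag{8}$$

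holds with probability at least $1/(2W)$. We fix $\rho$, and call $T$ *admissible* if it satisfies (8). The class is now built in four steps.

**step 1** Give item $j\in V$ the weight $2W+u_j$.

**step 2** Add a set $D$ of $4b$ items, each of weight $2W$.

**step 3** Add *slack items* $e_\nu$ for the integers $|\nu|\le3b$, where $e_\nu$ has weight $c-6bW-\rho-\nu W$.

**step 4** Add a set $I_i$ of $\lceil3a/2\rceil$ *idle items* of weight zero, and fix a subset $F\subseteq I_i$ of size $a-3b-1$.

These steps use at most $0.925n+2\le n$ items. The remaining items get weight zero. All weights lie in $\{0,\ldots,c\}$.

Let $T$ be admissible. Then $u(T)=\rho+\nu W$ for some $|\nu|\le3b$. In every other class $h\ne i$, take a set $R_h$ of $a_h$ idle items. For $B\subseteq D$ with $|B|=3b-|T|$, define the *test solution*

$$S(B)=T\cup B\cup\{e_\nu\}\cup F\cup\bigcup_{h\ne i}R_h. \tag{9}$$

It has the required cardinalities. Since $w(T\cup B)=6bW+u(T)$, it is tight.

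### 4.1 Properties of the random set

For $A\subseteq V$ let $H(A)=(|T\cap A|,\,u(T\cap A))$. We measure deviations of $H(A)$ in the norm

$$|(x_1,x_2)|_*=\frac{|x_1|}{\sqrt b}+\frac{|x_2|}{\sqrt b\,W}.$$

The next proof uses the standard Fourier method for point probabilities (see Halász [7]).

**Proposition 6** If $A\subseteq V$ and $|A|\ge m/500$, then for all $\theta$ and all $x\in\mathbb Z^2$,

$$\Pr{}_\theta[H(A)=x]=O\Big(\frac1{bW}\Big)\exp\big(-|x-E_\theta H(A)|_*\big). \tag{10}$$

**Proof** We first prove the bound $O(1/(bW))$, without the exponential factor, for every $A$ with $|A|\ge2\gamma m$. Put

$$G(\eta,\xi)=\frac1m\sum_{j\in A}\|\eta+\xi u_j\|^2.$$

For $q\le1/2$ we have $|1-q+qe^{2\pi\sqrt{-1}\,y}|\le e^{-4q\|y\|^2}$. Fourier inversion modulo $Q$ therefore gives

$$\Pr{}_\theta[H(A)=x]\le Q^{-2}\sum_{\eta,\xi\in\Gamma}e^{-2bG(\eta,\xi)}. \tag{11}$$

We have two lower bounds on $G$. Proposition 5(i) gives $G(\eta,\xi)\ge\gamma\tau(\xi)^2$. Next let $\eta_\xi\in\Gamma$ minimize $G(\cdot,\xi)$. Summing the inequality

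$$\|\eta-\eta_\xi\|^2\le2\|\eta+\xi u_j\|^2+2\|\eta_\xi+\xi u_j\|^2$$

over $j\in A$ gives $G(\eta,\xi)\ge\gamma\|\eta-\eta_\xi\|^2/2$.

Use each bound for half of the exponent in (11). For $L>0$ we have $Q^{-1}\sum_{\eta\in\Gamma}e^{-L^2\|\eta\|^2}\le1/Q+\sqrt\pi/L$. The average over $\eta$ thus contributes $O(1/\sqrt b)$. For the average over $\xi$, note that

$$e^{-b\gamma\tau(\xi)^2}\le e^{-b\gamma\delta^2}+\sum_{d=1}^{d_0}e^{-b\gamma\delta^2W^2\|d\xi\|^2}.$$

Multiplication by $d$ permutes $\Gamma$, so this average is $O(1/(\sqrt b\,W))$. Together the two averages give $O(1/(bW))$.

Next we bound the tails. If all $|\lambda_j|\le6/\sqrt b\le 1$, then

$$E_\theta\exp\Big(\sum_{j\in V}\lambda_j(\mathbf 1[j\in T]-q_j)\Big)\le\exp\Big(\sum_{j\in V} q_j\lambda_j^2\Big)\le e^{40}.$$

For any $A_0\subseteq V$, apply this with $\lambda_j=2(\pm1\pm u_j/W)/\sqrt b$ on $A_0$ and $\lambda_j=0$ elsewhere, for the four choices of signs. Markov's inequality then gives

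$$\Pr{}_\theta\big[\,|H(A_0)-E_\theta H(A_0)|_*\ge r/2\,\big]=O(e^{-r}).$$

Finally let $|A|\ge m/500$, and split $A$ into two sets of at least $2\gamma m$ items each. Put $r=|x-E_\theta H(A)|_*$. If $H(A)=x$, then one of the two sets deviates from its mean by at least $r/2$. Given the outcome in that set, the other set must take one prescribed value. The two sets are independent given $\theta$, so (10) follows. □

**Proposition 7** Let $V=X\cup Y\cup Z$ be a partition. Congruences are modulo $W$.

(a) For all $\theta$ and all integers $\sigma$,

$$E_\theta\big[\,|T\cap Y|\cdot\mathbf 1[u(T\cap Y)\equiv\sigma]\,\big]\le5b/m.$$

(b) Suppose that

$$m/500\le|X|\le m/50,\qquad |Y|\le m/50. \tag{12}$$

Let $A',A''\in\{X,Z\}$, not necessarily distinct, and let $\alpha,\beta,\sigma_X,\sigma_Z$ be integers. Then the event

$$|T\cap A'|=\alpha,\quad u(T\cap A'')=\beta,\quad u(T\cap X)\equiv\sigma_X,\quad u(T\cap Z)\equiv\sigma_Z \tag{13}$$

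has probability $O(1/(bW)^2)$, taken over both $\theta$ and $T$.

**Proof** (a) The expectation equals

$$\sum_{j\in Y}\Pr{}_\theta[j\in T,\ u(T\cap Y)\equiv\sigma]=\sum_{j\in Y}\frac{q_j}{1-q_j}\Pr{}_\theta[j\notin T,\ u(T\cap Y)\equiv\sigma-u_j].$$

Each residue $\sigma-u_j$ occurs at most twice, so the probabilities on the right sum to at most 2. Also $q_j/(1-q_j)\le2.2b/m$.

(b) Given $\theta$, the vectors $H(X)$ and $H(Z)$ are independent, and both satisfy (10). Of their four coordinates, (13) fixes one count and one offset sum. The other count is free, and the other offset sum lies in a fixed residue class modulo $W$. Summing the product of the two bounds (10) over each of these last two coordinates gives a factor $O(\sqrt b)$. So the conditional probability of (13) is at most

$$O\Big(\frac1{bW^2}\Big)\exp\Big(-\Big|\frac{\alpha}{\sqrt b}-y_1\Big|-\Big|\frac{\beta}{\sqrt b\,W}-y_2\Big|\Big), \tag{14}$$

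where $y_1=E_\theta|T\cap A'|/\sqrt b$ and $y_2=E_\theta u(T\cap A'')/(\sqrt b\,W)$. By (7), the map $\theta\mapsto(y_1,y_2)$ is affine with determinant

$$\frac{b\,\Delta}{900\,m^2W^2},\qquad\text{where}\quad \Delta=|A'|\sum_{j\in A''}u_j^2-u(A')u(A'').$$

We claim that $\Delta=\Omega(m^2W^2)$. If $A'=A''=A$, then Proposition 5(ii) gives

$$\Delta=\frac12\sum_{j,j'\in A}(u_j-u_{j'})^2\ge\frac12|A|(|A|-\gamma m)\delta^2W^2.$$

If $A'\ne A''$, we use $u(V)=0$. It implies $u(X)u(Z)\le u(Y)^2/4\le|Y|^2W^2$, and so by (12),

$$\Delta\ge(|X||Z|-|Y|^2)W^2\ge m^2W^2/1000.$$

The determinant is therefore $\Omega(b)$. After a change of variables, the exponential in (14) has average $O(1/b)$ over $\theta$. □

## 5 Counting the additions

Give every class the weights of Section 4. Fix a sound recursion, and let $X,Y,Z$ be the partition that Proposition 3 assigns to an ordered addition $g$. We say that $g$ *cuts* class $h$ if $0<\kappa_h(X)<a_h$. Let $t(g)$ be the number of classes cut by $g$.

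Now fix a class $i$, with the notation of Section 4. Choose the following independently:

- the random set $T$;
- uniformly random $a_h$-subsets $R_h\subseteq I_h$ for all $h\ne i$;
- a real *level* $\ell$, uniform in $[b/200,b/100]$.

We call $g$ *active* if $T$ is admissible, $g$ occurs in a derivation of $S(B)$ for at least one $B$, and

$$|T\cap Y|\le|T\cap X|\le\ell<|T\cap X|+|T\cap Y|. \tag{15}$$

The set $B$ is left free in this definition, so that Proposition 4 can be applied afterwards. Let $s(g)$ be the median of the three numbers $|X\cap D|$, $|Y\cap D|$, $|Z\cap D|$. Clearly $s(g)\le2b$.

**Proposition 8** If $g$ does not cut class $i$, it is never active. Otherwise

$$\Pr[g\text{ is active}]=O\Big(\frac{s(g)+1}{m\,b^2W^2}\Big)\Big(\frac79\Big)^{t(g)-1}. \tag{16}$$

**Proof** If $g$ is active, then (15) gives

$$b/400<|T\cap X|\le b/100,\qquad |T\cap Y|\le b/100. \tag{17}$$

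Thus $T$ has items both inside and outside $X$, and $g$ cuts class $i$. We now derive one necessary condition on the sets $R_h$ and one on $(T,\ell)$. Their probabilities multiply, by independence.

*The other classes.* Let $h\ne i$ be cut by $g$. By (4) we need $|R_h\cap X|=\kappa_h(X)$. This is impossible unless $I_h$ has an item in $X$ and an item outside $X$. Fix two such items. Since $1/2\le a_h/|I_h|\le2/3$, the set $R_h$ contains exactly one of them with probability at least $4/9$. Exchanging the two changes $|R_h\cap X|$, so the equation fails with probability at least $2/9$. The other classes therefore contribute the factor $(7/9)^{t(g)-1}$.

*Unbalanced partitions.* Suppose that the partition induced on $V$ violates (12). If $|X\cap V|<m/500$, then $E_\theta|T\cap X|\le0.0022b$. If $X$ or $Y$ contains more than $m/50$ items of $V$, then its expected intersection with $T$ is at least $0.018b$. In each case the Chernoff bound shows that (17) has probability $e^{-\Omega(b)}$. This is at most $c^{-3}\le1/(mb^2W^2)$, as required.

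*Balanced partitions.* Suppose that (12) holds. We treat separately the three possibilities for the part which contains the slack item $e_\nu$. For each part $A$, equations (4) and (9) give

$$\kappa_i(A)=|T\cap A|+|B\cap A|+|F\cap A|+\mathbf 1[e_\nu\in A], \tag{18}$$

$$\omega(A)-2W\kappa_i(A)=u(T\cap A)-2W|F\cap A|+(w_{e_\nu}-2W)\,\mathbf 1[e_\nu\in A]. \tag{19}$$

The set $B$ does not appear in (19), and all slack weights are congruent modulo $W$. So once the part containing $e_\nu$ is specified, (19) determines $u(T\cap A)$ modulo $W$ for all three parts. It determines $u(T\cap A)$ exactly for the two parts without $e_\nu$. At least one of those two is $X$ or $Z$; call it $A''$.

By the definition of the median, some $A'\in\{X,Z\}$ has $|A'\cap D|\le s(g)$. Whatever $B$ is, (18) then leaves at most $s(g)+1$ possible values for $|T\cap A'|$.

Consequently $(T,\ell)$ lies in one of at most $3(s(g)+1)$ fixed events. Each consists of an event of the form (13), a congruence $u(T\cap Y)\equiv\sigma$, and condition (15).

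Consider one of these events. Given $T$, condition (15) has probability at most $200|T\cap Y|/b$. Given $\theta$, the set $T\cap Y$ is independent of (13). By Proposition 7(a), the probability of the event given $\theta$ is therefore at most $1000/m$ times that of (13). Averaging over $\theta$ and applying Proposition 7(b) gives $O(1/(mb^2W^2))$. A union bound proves (16). □

**Proof of Theorem 1** For the fixed class $i$, define

$$\Phi_i=\sum_{g\text{ active}}\frac1{s(g)+1},\qquad \Lambda_i=\sum_{g\text{ cuts } i}\Big(\frac79\Big)^{t(g)-1}.$$

Proposition 8 gives

$$\Lambda_i=\Omega(mb^2W^2)\,E\,\Phi_i. \tag{20}$$

To bound $\Phi_i$ from below, fix an outcome in which $T$ is admissible, and put $r=3b-|T|\in[b,3b]$. For each active $g$, choose a part $A_g\in\{X,Y,Z\}$ with $|A_g\cap D|=s(g)$, and consider the equation

$$|B\cap A_g|=\kappa_i(A_g)-|(T\cup F\cup\{e_\nu\})\cap A_g|. \tag{21}$$

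Its right side does not depend on $B$.

We claim that every $r$-subset $B\subseteq D$ for which $S(B)$ is derived satisfies one of these equations. In a derivation of $S(B)$, count the items of $T$ below each node. The root has $|T|>\ell$ of them, and a leaf has at most $1\le\ell$. So some node has more than $\ell$, while each of its children has at most $\ell$. This node must be an addition. Order its arguments so that the one with more items of $T$ comes first. By Proposition 3, the resulting ordered addition satisfies (15). It is therefore active, and $B$ satisfies its equation (21).

(a) An exact recursion derives every $S(B)$. Proposition 4(a) then gives $\Phi_i\ge1/256$ whenever $T$ is admissible, so $E\,\Phi_i\ge1/(512W)$. By (20) and (6),

$$\Lambda_i=\Omega(mb^2W)=\Omega(n_ia_ic).$$

Suppose the recursion has $P$ additions, and thus at most $2P$ ordered additions. Since $t(7/9)^{t-1}\le2$ for every integer $t\ge0$,

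$$\sum_{i=1}^k\Lambda_i=\sum_gt(g)\Big(\frac79\Big)^{t(g)-1}\le4P. \tag{22}$$

This proves (a).

(b) A randomized recursion derives each $S(B)$ with probability at least $1/2$. For each admissible outcome, the equations (21) therefore cover an expected fraction at least $1/2$ of the $r$-subsets. Taking expectations over the recursion as well, Proposition 4(b) gives $E\,\Phi_i=\Omega(1/(W\sqrt b))$. By (20), $E\,\Lambda_i=\Omega(n_i\sqrt{a_i}\,c)$, and (22) proves (b). □

The heavy slack items serve only to collect a whole table into one output. They are not needed for a lower bound on Pisinger's transformation itself.

**Corollary 1** Let $n,a,c$ satisfy (2) with $k=1$. There is a class of at most $n$ items, with weights at most $50c/a$, for which the following holds. Let $f(\tilde c)$ be the largest profit of $a-1$ items of total weight $\tilde c$. Any recursion with several outputs that computes $f(\tilde c)$ for all attainable $\tilde c\le c$ has $\Omega(nac)$ additions.

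**Proof** Take the class of Section 4 without its slack items. Its weights are at most $4W\le50c/a$. From the table, form $\max_\nu\{p_{e_\nu}+f(c-w_{e_\nu})\}$, omitting undefined terms. This takes $O(a)$ further operations and gives a sound recursion for the full class.

For each test solution $S$, this recursion is correct at $p=\mathbf 1+M\mathbf 1_S$, so it derives $S$ by Proposition 2. The proof of Theorem 1(a) uses only soundness and the fact that all test solutions are derived. □

## 6 Conclusion

In the range (2), the worst-case cost of exact pure dynamic programming for BBMC is $\Theta(c\sum n_ia_i)$. Neither reordering the items, merging partial tables, nor sharing work between classes saves more than a constant factor. With one-sided randomization and a fixed number of classes, the cost is $\Theta(c\sum n_i\sqrt{a_i})$.

The bounds are asymptotic, and we have not optimized the constants. They leave open the parameters outside (2), and the factor $\sqrt{\log 2k}$ in the randomized upper bound. Within (2), a deterministic algorithm with a better worst-case bound must leave the model, for example by branching on the profits or by using operations other than addition and maximum.
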